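\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\anc}{\operatorname{anc}}
\newcommand{\des}{\operatorname{des}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\circright}{\mathrel{\circ\mkern-7mu\rightarrow}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\ins}{\rightsquigarrow}
\newcommand{\mut}{\leftrightsquigarrow}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}\:}

\title{Inseparability Determines Markov Equivalence on Path Spaces}
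\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal discovery from path segments of cyclic, partially observed stochastic processes currently offers a choice between (i) E-separation, which needs a single conditioning set but whose equivalence classes have not been described, and (ii) W-separation, whose classes have greatest elements but are described by conditions ranging over all pairs of conditioning sets. We show that the two criteria have the same Markov equivalence classes, which proves the greatest-element conjecture of Manten, Casolo, Mogensen and Kilbertus. Our central result is that two directed mixed graphs are equivalent exactly when they have the same W-inseparable ordered pairs. This gives an explicit formula for the greatest element, and an $O(d^4)$ algorithm for computing it and for deciding equivalence on $d$ nodes. Cutting time into more segments distinguishes no further graphs. The characterization and the greatest element persist when conditioning is restricted to any family of sets closed under taking subsets, such as the sets of size at most $k$. For every such family we obtain a sound and complete learning algorithm whose worst-case number of oracle queries is optimal up to a factor $O(d^2)$.
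\end{abstract}

\section{Introduction \& Related Work}

Independence constraints identify a causal graph only up to Markov equivalence, so a description of the equivalence classes tells us what constraint-based discovery can achieve. For dynamical systems the relevant constraints are asymmetric, since they compare the past of one process with the future of another. Several such notions are in use, and one would like to know how much each of them reveals.

Local independence is represented by $\mu$-separation in directed mixed graphs (DMGs). \citet{mh2020} proved that every $\mu$-equivalence class has a greatest element. \citet{mogensen2025} extended this to weak equivalence, where only some conditioning sets are admitted, and showed that deciding $\mu$-equivalence is coNP-complete. In static models, equivalence is characterized by adjacencies together with collider structures \citep{ali2009,yao2025,meek2026}, and \citet{kocaoglu2023} treats acyclic directed graphs with small conditioning sets. These symmetric theories do not use the order of time.

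A more recent line of work splits the sample paths of a stochastic differential equation (SDE) into segments and applies $\sigma$-separation to the resulting graph \citep{manten2025,boeken2026,kempf2026}. \citet{manten2025} introduced E-separation and obtained greatest elements for graphs without latent confounding. They conjectured the same for all DMGs and checked it by computer for up to four nodes. \citet{kempf2026}, the work closest to ours, introduced the more flexible W-separation. They characterized its inseparable pairs by inducing walks, and their main theorem states that every W-equivalence class of DMGs has a greatest element. Three questions remain: \textbf{(i)} whether the conjecture for E-separation holds, \textbf{(ii)} whether the greatest element can be found efficiently, given that its directed edges are specified by exponentially many separation statements, and \textbf{(iii)} what can be learned, and how, when only small conditioning sets can be tested.

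We answer all three. E-equivalence and W-equivalence coincide, and each class is determined by one binary relation on the nodes (Theorem~\ref{thm:char}). The greatest element can be read off this relation (Theorem~\ref{thm:greatest}). Both results hold for every family of conditioning sets closed under subsets. The greatest-element theorem of \citet{kempf2026} is the existence statement for W-separation and the family of all sets.

Our proofs are self-contained, but several tools have precedents. Replacing an edge by a walk with the same end marks follows \citet{mh2020}, and restricting the conditioning sets follows \citet{mogensen2025}. Our saturation is a light form of acyclification \citep{forre2017}, and our core generalizes the inducing path graph \citep{verma1990,spirtes2000}. Lemma~\ref{lem:heads} is a cyclic analogue of a lemma of \citet{kocaoglu2023}, and rule (S) below resembles the conditions of \citet{zhang2005} for turning a directed edge into a bidirected one.

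\section{Dynamical Systems, Graphs and Walks}

The motivating model is a system of path-dependent SDEs
\[
dX^k_t=f^k(X_{[0,t]})\,dt+g^k(X_{[0,t]})\,dW^k_t
\]
with independent noises and initial values. An edge $i\to k$ records that $f^k$ or $g^k$ depends on $X^i$, and projecting out latent coordinates creates bidirected edges. Under Lipschitz and growth conditions, W-separation in the resulting graph implies conditional independence between past paths and future increments \citep{kempf2026}. This Markov property is what makes the criteria testable. All results below are purely graphical.

\subsection{Graph Terminology}

A \emph{DMG} $G$ on a set $V$ of $d$ nodes has directed edges $u\to v$, with a \emph{tail} at $u$ and a \emph{head} at $v$, and bidirected edges $u\bi v$, with two heads. Loops of both kinds are allowed. We write $u\circright v$ for an edge of either kind with a head at $v$, and call $u\bi v$ \emph{parallel} to $u\to v$. Inclusions and unions of DMGs refer to their edge sets. The \emph{greatest element} of a set of DMGs is a member containing all others.

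The sets $\anc(v)$ of ancestors and $\des(v)$ of descendants contain $v$. If $u\in\anc(v)$ and $v\notin\anc(u)$, then $u$ is a \emph{strict ancestor} of $v$, and $v$ is a \emph{strict descendant} of $u$. An edge $u\to v$ is \emph{cyclic} if $v\in\anc(u)$, which includes the case $u=v$. A DMG without cyclic edges is \emph{acyclic}.

A \emph{walk} has at least one edge and may repeat nodes and edges; each traversal of a directed loop has a specified direction. The walk is \emph{into} an endpoint if its edge there has a head at that endpoint. An interior occurrence of a node is a \emph{collider} if both adjacent edges have heads at it, and a \emph{non-collider} otherwise.

\xhdr{$\sigma$-Separation.}
A walk is \emph{$\sigma$-open given $Z$} if its endpoints are outside $Z$, its colliders are in $\anc(Z)$, and each of its directed edges with tail in $Z$ is cyclic. We write $A\indep_\sigma B\mid Z$ if $A\cap B\subseteq Z$ and no such walk joins $A$ to $B$ \citep{forre2017}. Thus $\sigma$-separation given $Z$ is determined by the pairs of distinct nodes outside $Z$.

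\xhdr{Open walks.}
A walk is \emph{$Z$-open} if its colliders are in $Z$ and its non-colliders are outside $Z$. Nothing is required of its endpoints.

\section{Equivalent DMGs on Path Spaces}

\xhdr{Lifted dependency graphs.}
For $m\ge1$, the \emph{lift} $G^{(m)}$ has nodes $v_t$ for $v\in V$ and $0\le t<m$. An edge $u\to v$ gives $u_s\to v_t$ for all $s\le t$, and an edge $u\bi v$ gives $u_s\bi v_t$ for all $s,t$. We put $A_t=\{a_t:a\in A\}$. The \emph{support} of a set $Z$ of lifted nodes is $\{v:v_t\in Z\text{ for some }t\}$.

For $m=2$ this is the lift of \citet{manten2025}. \citet{kempf2026} omit the loops $v_t\to v_t$. This makes no difference, because deleting a loop from a $\sigma$-open walk between distinct nodes leaves it $\sigma$-open.

\xhdr{E- and W-separation.}
For $A,B,C,D\subseteq V$, the two criteria are
\begin{align*}
A\indep_W B\mid C,D\quad&:\Longleftrightarrow\quad A_0\indep_\sigma B_1\mid C_0\cup D_1\ \text{ in }G^{(2)},\\
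A\indep_E B\mid C\quad&:\Longleftrightarrow\quad A\indep_W B\mid C,\,C\setminus B.
\end{align*}
They do not separate the same pairs. Consider the following variant of an example of \citet{kempf2026}:
\begin{equation}\label{eq:example}
b\to x\to y\to a,\qquad b\bi y,\qquad x\bi a.
\end{equation}
Here $a\indep_W b\mid\{b,x,y\},\emptyset$. Yet $a\indep_E b\mid C$ fails whenever $a\notin C$: the walk $a_0\leftarrow y_0\bi b_1$ is $\sigma$-open if $y\notin C$, and $a_0\bi x_1\leftarrow b_1$ is $\sigma$-open if $y\in C$. We will see that the missing separation can always be deduced from E-separations of other pairs.

\xhdr{Restricted conditioning.}
From now on we fix a nonempty family $\cC\subseteq\cP(V)$ that is closed under taking subsets. The main cases are the power set $\cP(V)$ and $\{C:|C|\le k\}$. The dependence on $\cC$ is mostly suppressed in the notation.

\subsection{Saturation and Profiles}

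We first trade $\sigma$-open walks for open walks.

\begin{definition}[Saturation]
The \emph{saturation} $G^+$ is obtained from $G$ by adding $u\bi v$ for every cyclic edge $u\to v$. We call $G$ \emph{saturated} if $G^+=G$.
\end{definition}

\begin{lemma}\label{lem:saturation}
Let $Z$ be a set of nodes of $G^{(m)}$ and let $x,y\notin Z$ be distinct. Then $x$ and $y$ are joined by a walk in $G^{(m)}$ that is $\sigma$-open given $Z$ if and only if they are joined by a $Z$-open walk in $(G^+)^{(m)}$.
\end{lemma}

\begin{definition}[Profile]
For a DMG $K$ on $V$, $C\subseteq V$ and $a,b\in V$, we write
\begin{itemize}[nosep]
\item $\mu^K_C(a,b)$ if $a\notin C$ and $K$ has a $C$-open walk from $a$ into $b$;
\item $\beta^K_C(a,b)$ if $K$ has a $C$-open walk between $a$ and $b$ that is into both endpoints.
\end{itemize}
Such walks are called \emph{witnesses}. The \emph{profile} of $K$ is $(\mu_C^K,\beta_C^K)_{C\in\cC}$. Without a superscript, $\mu_C$ and $\beta_C$ refer to $K=G^+$.
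\end{definition}

The negation of $\mu^K_C(a,b)$ is $\mu$-separation of $b$ from $a$ given $C$ in $K$. \citet{mh2020} allow colliders in $\anc(C)$, which gives the same relation by Lemma~\ref{lem:reroute}.

\begin{lemma}\label{lem:union}
If two DMGs have the same profile, their union has that profile too.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:walks}.

\begin{definition}[Envelope]
The \emph{envelope} $\hat G$ is the union of all DMGs on $V$ with the same profile as $G^+$.
\end{definition}

By Lemma~\ref{lem:union}, $\hat G$ has the profile of $G^+$. It is not yet clear that $\hat G$ has the same E- or W-separations as $G$. In particular, a union may contain new cycles.

\subsection{Inseparability and the Core}

\begin{definition}[Inseparability and core]
We write $a\ins b$ if $\mu_C(a,b)$ holds for every $C\in\cC$ with $a\notin C$, and $a\mut b$ if $a\ins b$ and $b\ins a$. The \emph{core} $G^\circ$ is the DMG that contains $a\bi b$ when $a\mut b$, and $a\to b$ when $a\ins b$ holds but $b\ins a$ fails.
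\end{definition}

A DMG satisfies the \emph{shortcut rule} if
\begin{equation}\tag{S}
\text{whenever it contains $u\to v$ and $u\bi v$:}\qquad
x\to u\ \Rightarrow\ x\to v,\qquad x\bi u\ \Rightarrow\ x\bi v.
\end{equation}
Let $K^-$ be obtained from $K$ by deleting every directed edge that has a parallel bidirected edge.

\begin{proposition}[Structure of the envelope]\label{prop:structure}
For every DMG $G$:
\begin{enumerate}[label=\alph*),nosep]
\item $\hat G$ contains an edge $u\circright v$ if and only if $u\ins v$, and contains $u\bi v$ if and only if $u\mut v$.
\item $\hat G$ is saturated and satisfies (S).
\item If $u\to v$ is in $G^\circ$, then $u$ is a strict ancestor of $v$ in $G$. Hence $G^\circ$ is acyclic.
\item $G^\circ=\hat G^-$, and $G^\circ$ has the profile of $G^+$.
\end{enumerate}
In particular, $G$, $G^\circ$ and $\hat G$ have the same envelope.
\end{proposition}

\begin{proposition}[Invariance of the lifts]\label{prop:lifts}
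For every $m\ge1$ and every $Z$ with support in $\cC$, the graphs $G^{(m)}$, $(G^\circ)^{(m)}$ and $\hat G^{(m)}$ have the same $\sigma$-separations given $Z$.
\end{proposition}

The next result justifies the name of $\ins$. For $\cC=\cP(V)$ it is a form of the inducing-walk criterion of \citet{kempf2026}.

\begin{proposition}\label{prop:insep}
We have $a\ins b$ if and only if there are no $C\subseteq V\setminus\{a\}$ and $D\subseteq V\setminus\{b\}$ with $C\cup D\in\cC$ and $a\indep_W b\mid C,D$. If $\cC=\cP(V)$, this is also equivalent to $\mu_C(a,b)$ for the single set $C=\anc(\{a,b\})\setminus\{a\}$.
\end{proposition}

See Appendix~\ref{app:core} for the proofs.

\subsection{Recovering the Profile from E-Separation}

Write $\varepsilon_C(a,b)$ if $a\indep_E b\mid C$ fails in $G$. Call $u$ and $v$ \emph{$C$-linked} if $\mu_{C'}(u,v)$ holds for all $C'\subseteq C\setminus\{u\}$ and $\mu_{C'}(v,u)$ holds for all $C'\subseteq C\setminus\{v\}$.

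\begin{proposition}[Reconstruction rules]\label{prop:rules}
Let $C\in\cC$ and $a\notin C$.
\begin{enumerate}[label=(R\arabic*)]
\item For $u,v\in V$, $\beta_C(u,v)$ holds if and only if there is a sequence $u=z^0,\dots,z^n=v$ with $n\ge1$ and $z^1,\dots,z^{n-1}\in C$ in which consecutive terms are $C$-linked.
\item Let $b\in C$ and $\Delta=\{b\}\cup\{y\in C:\beta_C(b,y)\}$. Then $\mu_C(a,b)$ holds if and only if $\varepsilon_{C'}(a,y)$ holds for all $y\in\Delta$ and all $C'$ with $\Delta\subseteq C'\subseteq C$.
\item Let $b\notin C$. Then $\mu_C(a,b)$ holds if and only if $\varepsilon_{C'}(a,b)$ holds for all $C'\subseteq C$, or some $c\in C$ satisfies $\mu_C(a,c)$ and $\beta_C(c,b)$.
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:rules}. The rules compute $(\mu_C)_{C\in\cC}$ from $(\varepsilon_C)_{C\in\cC}$ by recursion on $|C|$. Once $\mu_{C'}$ is known for all $C'\subsetneq C$:
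\begin{enumerate}[nosep]
\item (R1) gives $\beta_C$ on $C\times C$;
\item (R2) gives $\mu_C$ on $(V\setminus C)\times C$;
\item (R1) now gives $\beta_C$ on $C\times(V\setminus C)$;
\item (R3) gives $\mu_C$ on $(V\setminus C)\times(V\setminus C)$.
\end{enumerate}

\subsection{Markov Equivalence and Greatest Elements}

\begin{theorem}[Characterization of Markov equivalence]\label{thm:char}
For DMGs $G$ and $H$ on $V$, the following are equivalent:
\begin{enumerate}[label=\roman*),nosep]
\item They agree on all statements $a\indep_E b\mid C$ with $a,b\in V$ and $C\in\cC$.
\item They agree on all statements $A\indep_W B\mid C,D$ with $C\cup D\in\cC$.
\item For all $m\ge1$, $G^{(m)}$ and $H^{(m)}$ have the same $\sigma$-separations given sets with support in $\cC$.
\item $G^+$ and $H^+$ have the same $\mu$-separations given sets in $\cC$.
\item They have the same inseparability relation $\ins$.
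\item $\hat G=\hat H$.
\end{enumerate}
\end{theorem}

In words: it suffices to know which ordered pairs can be W-separated, without knowing by which sets. Neither a separate conditioning set for the future nor a finer division of time refines the classes of E-separation.

Let $[G]_\cC$ denote the class of $G$ under these conditions. To describe its greatest element we need one more notion.

\begin{definition}[Absorption]
A node $v$ \emph{absorbs} $x$ if, for every $y\in V$, $y\ins x$ implies $y\ins v$, and $y\mut x$ implies $y\mut v$.
\end{definition}

\begin{theorem}[Explicit greatest element]\label{thm:greatest}
Let $G$ be a DMG.
\begin{enumerate}[label=\alph*)]
\item The envelope $\hat G$ is the greatest element of $[G]_\cC$. The class also contains the acyclic graph $G^\circ$ and every $H$ with $G\subseteq H\subseteq\hat G$.
\item The edges of $\hat G$ are given by
\begin{align*}
u\bi v\in\hat G\ &\Longleftrightarrow\ u\mut v,\\
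u\to v\in\hat G\ &\Longleftrightarrow\ u\ins v\text{ and $v$ absorbs every node of }\anc^{G^\circ}(u)\setminus\anc^{G^\circ}(v).
\end{align*}
\item For $\cC=\cP(V)$, one can compute $\hat G$, and decide equivalence of two DMGs, in time $O(d^4)$. For a family $\cC$ given as a list, time $O(d^3|\cC|)$ suffices.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proofs of both theorems and of the consequences below.

\paragraph{Example.}
Take the graph \eqref{eq:example} and $\cC=\cP(V)$. For $C=\{b,x,y\}$, rule (R2) has $\Delta=\{b,y\}$. The separation $a\indep_E y\mid C$ therefore shows that $a\ins b$ fails, although $b$ cannot be E-separated from $a$. The core adds $b\to a$, $y\bi y$ and $a\bi a$ to \eqref{eq:example}. The greatest element further adds $b\to y$, $x\to a$, $y\to y$ and $a\to a$. It does not contain $y\to b$: since $x\ins y$ holds and $x\ins b$ fails, $b$ does not absorb $y$.

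\begin{corollary}[Conjecture of \citealp{manten2025}]\label{cor:conj}
Every E-Markov equivalence class of DMGs is a W-Markov equivalence class and has a greatest element.
\end{corollary}

\begin{corollary}[Identifiable ancestry]\label{cor:anc}
A node $u$ is an ancestor of $v$ in every member of $[G]_\cC$ if and only if it is one in $G^\circ$. It is an ancestor of $v$ in some member if and only if it is one in $\hat G$.
\end{corollary}

\begin{corollary}[Local independence]\label{cor:mu}
On DMGs whose only cyclic edges are loops, $\mu$-equivalence coincides with E-equivalence and can be decided in time $O(d^4)$.
\end{corollary}

\begin{remark}
Greatest elements also exist if bidirected loops are forbidden. By Theorem~\ref{thm:greatest}b), $v\bi v\in\hat G$ implies $v\to v\in\hat G$. Deleting the bidirected loops of $\hat G$ therefore changes neither its saturation nor its class. On the other hand, the assumption that $\cC$ is closed under subsets cannot be dropped; see Appendix~\ref{app:examples}.
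\end{remark}

Finally, the results give a learning algorithm. Query $a\indep_E b\mid C$ for all $a,b\in V$ and $C\in\cC$, run the recursion following Proposition~\ref{prop:rules}, read off $\ins$, and output the graph of Theorem~\ref{thm:greatest}b).

\begin{corollary}[Learning]\label{cor:learn}
Given an E-separation oracle for $G$, this algorithm returns $\hat G$ using at most $d^2|\cC|$ queries and time polynomial in $d$ and $|\cC|$. Every deterministic algorithm that identifies $[G]_\cC$ for all $G$ needs at least $|\cC|-2$ queries in the worst case, even if it may query W-separations.
\end{corollary}

\section{Conclusion}

E-separation and W-separation identify the same features of a DMG, and all of these are encoded in the inseparability relation. The relation yields an acyclic representative, which displays the ancestral relations shared by the whole class, and the greatest element, which displays every edge that cannot be excluded. This remains true for conditioning sets of size at most $k$, where $O(d^{k+2})$ E-separation queries suffice. Our learning guarantee assumes an oracle, so its use on data requires faithfulness and reliable tests. We have not addressed the effect of testing errors in finite samples.

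\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Proofs}

\subsection{Proofs on Walks, Saturation and Profiles}\label{app:walks}

Two elementary facts are used throughout.
\begin{enumerate}[label=(F\arabic*)]
\item Subwalks and reversals of $Z$-open walks are $Z$-open. Joining two $Z$-open walks at $z$ gives a $Z$-open walk if $z\in Z$ and both have a head there, or if $z\notin Z$ and at least one has a tail there.
\item If a walk leaves a node through a tail, its edges keep pointing in that direction until a collider or an endpoint is reached. Hence all nodes of a $Z$-open walk between $x$ and $y$ lie in $\anc(Z\cup\{x,y\})$.
\end{enumerate}
We also need three lemmas. The first is a standard rerouting argument; compare \citet{richardson2002}.

\begin{lemma}\label{lem:reroute}
Let $\pi$ be a walk from $x$ to $y$ whose colliders lie in $\anc(Z\cup\{x,y\})$ and whose non-colliders lie outside $Z$. Then there is a $Z$-open walk from $x$ to $y$, which is into $y$ if $\pi$ is.
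\end{lemma}

\begin{proof}
Let $c\notin Z$ be a collider. Take a shortest directed path $\rho$, possibly without edges, from $c$ to $Z\cup\{x,y\}$. If $\rho$ ends in $Z$, insert $\rho$ and its reverse at $c$. Otherwise $\rho$ avoids $Z$. If it ends at $x$, replace the part of $\pi$ before $c$ by the reverse of $\rho$. If not, replace the part after $c$ by $\rho$. Each operation preserves the hypotheses and a head at $y$, and reduces the number of colliders outside $Z$.
\end{proof}

\begin{lemma}\label{lem:heads}
Let $K$ be saturated, and suppose $u$ is not a strict ancestor of $v$ in $K$. Then $\mu^K_{C\setminus\des(u)}(u,v)$ implies $\beta^K_C(u,v)$.
\end{lemma}

\begin{proof}
Suppose first that there is a directed walk from $u$ to $v$. All its edges are cyclic. Replace its first edge, and every edge with tail in $C$, by the parallel bidirected edge. The result witnesses $\beta^K_C(u,v)$.

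Now suppose there is no such walk. Let $\pi$ witness $\mu^K_{C\setminus\des(u)}(u,v)$, and let $x$ be the last occurrence of a node of $\des(u)$ before the final position. The next edge has a head at $x$. Otherwise it would lead to a descendant of $u$, hence to the final position, and there would be a directed walk from $u$ to $v$. The subwalk from $x$ to $v$ is thus into both endpoints, and it is $C$-open because its interior avoids $\des(u)$.

If $x$ is the initial position, we are done. If not, (F2) shows that $\pi$ begins with $u\leftarrow\cdots\leftarrow x$, because no descendant of $u$ is a collider on $\pi$. These edges are cyclic since $x\in\des(u)$. Replacing those with tail in $C$ by their parallel bidirected edges gives the required witness.
\end{proof}

\begin{lemma}\label{lem:shortcut}
Suppose $K$ satisfies (S). For every $Z$-open walk in $K$ there is a $Z$-open walk in $K^-$ with the same endpoints, which has a head at each endpoint where the original has one. In particular, $K$ and $K^-$ have the same profile.
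\end{lemma}

\begin{proof}
Among the $Z$-open walks in $K$ with the required endpoints and heads, take a shortest one, and subject to this one with the fewest directed edges. Suppose it traverses an edge $u\to v$, in either direction, for which $u\bi v$ is in $K$.

If this occurrence of $u$ is interior and its other edge is $x\circright u$, use (S) to replace $x\circright u\to v$ by one edge with the same end marks. This gives a shorter walk. Otherwise $u$ is an endpoint or has a tail on its other edge. Replacing $u\to v$ by $u\bi v$ then keeps the walk open and removes a directed edge. Both cases contradict minimality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saturation}]
Put $L=(G^+)^{(m)}$. This graph has the same directed edges as $G^{(m)}$.

On a $\sigma$-open walk in $G^{(m)}$, every directed edge with tail in $Z$ is cyclic. It therefore comes from a cyclic edge of $G$, and we can replace it by its parallel bidirected edge in $L$. Afterwards all interior nodes in $Z$ are colliders, and the marks at the other nodes are unchanged. Lemma~\ref{lem:reroute} gives a $Z$-open walk in $L$.

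Conversely, a $Z$-open walk between $x$ and $y$ is $\sigma$-open in $L$. Call an edge of $L$ \emph{new} if it is not in $G^{(m)}$. Choose a $\sigma$-open walk $\pi$ between $x$ and $y$ in $L$ with the fewest traversals of new edges. Suppose it traverses a new edge $u_s\bi v_t$ with $s\le t$. After reversing $\pi$ if necessary, $u_s$ comes first.

The nodes $u$ and $v$ lie in a strongly connected component $S$ of $G$ that contains a cyclic edge. So any two nodes of $S$, equal or not, are joined by a directed walk in $S$. Moreover, $S_s$ and $S_t$ are strongly connected components of $L$. Let $p_s$ be the first node of the maximal run of consecutive nodes of $S_s$ on $\pi$ that ends at this occurrence of $u_s$.
\begin{enumerate}[label=\arabic*)]
\item Suppose $p_s$ is preceded by an edge $z\circright p_s$, so that $z\notin S_s$. Replace the subwalk from $z$ to $v_t$ by the edge $z\circright p_t$ of the same type, followed by a directed walk from $p_t$ to $v_t$ in $S_t$. The edge $z\circright p_t$ exists because $s\le t$, and it is new only if $z\circright p_s$ was. If it is directed, then $z\notin Z$, since $z\to p_s$ was not cyclic.
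\item Otherwise $p_s$ is the first node of $\pi$, or it is the tail of the preceding edge, which leaves $S_s$. In either case $p_s\notin Z$. Take a directed walk from $p$ to $v$ in $S$, place its first node at time $s$ and all others at time $t$, and substitute it for the subwalk from $p_s$ to $v_t$.
\end{enumerate}
In both cases no collider is created, the head at $v_t$ is kept, and every inserted directed edge is cyclic or has its tail outside $Z$. We obtain a $\sigma$-open walk with fewer traversals of new edges, a contradiction. Hence $\pi$ lies in $G^{(m)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
Let $K$ and $K'$ have the common profile $(\mu_C,\beta_C)_{C\in\cC}$. Fix $C\in\cC$ and a $C$-open walk $\pi$ from $a$ into $b$ in $K\cup K'$. We show by induction on its length that $\mu_C(a,b)$ holds if $a\notin C$, and that $\beta_C(a,b)$ holds if $\pi$ is into $a$.

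A single edge lies in $K$ or $K'$. If $\pi$ has a collider, split it there, apply the induction hypothesis to both parts, and join the resulting witnesses in $K$. It remains to treat walks with at least two edges and no collider. Their interior nodes are outside $C$.

Suppose $\pi$ starts with $a\leftarrow x$. By induction $\mu_C(x,b)$ holds. Choose its witness in whichever of $K,K'$ contains $x\to a$, and prepend that edge. The result is $C$-open and into both endpoints, which gives both assertions.

Otherwise the first edge has a head at the second node. Since there is no collider, $\pi$ consists of a walk from $a$ into some $y\notin C$, followed by $y\to b$. Apply the induction hypothesis to the first part, choose the witness in whichever graph contains $y\to b$, and append that edge.
\end{proof}

\subsection{Proofs on the Envelope and the Core}\label{app:core}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
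We begin with a substitution principle. Let $e$ be a possible edge. Suppose that for every $C\in\cC$ the graph $\hat G$ has a $C$-open walk with the same endpoints and end marks as $e$; if $e$ is directed, we require this only when its tail is outside $C$. No witness for $\mu_C$ or $\beta_C$ uses a directed edge with tail in $C$. Hence each use of $e$ on a witness can be replaced by this walk or its reverse. Adding $e$ thus preserves the profile, so $e\in\hat G$. This has three consequences.

\begin{enumerate}[label=(P\arabic*)]
\item \emph{$\hat G$ satisfies (S).} Suppose it contains $x\circright u$, $u\to v$ and $u\bi v$. The walk $x\circright u\to v$ is $C$-open if $u\notin C$, and $x\circright u\bi v$ is $C$-open if $u\in C$. Both have the end marks of the required edge.

\item \emph{If $u\ins v$ and $u$ is not a strict ancestor of $v$ in $G$, then $u\bi v\in\hat G$.} For $C\in\cC$, the set $C\setminus\des^G(u)$ belongs to $\cC$ and omits $u$. Lemma~\ref{lem:heads}, applied to $G^+$, gives $\beta_C(u,v)$.

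\item \emph{If $u\ins v$ and $\hat G$ has a directed walk from $u$ to $v$, then $u\to v\in\hat G$.} Let $C\in\cC$ omit $u$. If the interior of the directed walk avoids $C$, use that walk. Otherwise follow it to its first node in $C$, return to $u$ along the same edges, and continue with a witness for $\mu_C(u,v)$. The result is $C$-open by (F1), starts with a tail and ends with a head.
\end{enumerate}

\emph{Parts a) and c).} An edge $u\circright v$ of $\hat G$ witnesses $\mu_C(u,v)$ for every $C\in\cC$ omitting $u$, so $u\ins v$. The converse follows from (P3) if $u$ is a strict ancestor of $v$ in $G$, and from (P2) otherwise. If $u\mut v$, then one of the two nodes is not a strict ancestor of the other, and (P2) gives $u\bi v\in\hat G$. This proves a). If $u\ins v$ holds and $v\ins u$ fails, then $u\bi v\notin\hat G$, and (P2) gives c).

\emph{Part b).} It remains to prove saturation. Let $u\to v$ be a cyclic edge of $\hat G$, and let $S$ be the strongly connected component of $\hat G$ containing it. Choose $w\in S$ such that no node of $S$ is a strict ancestor of $w$ in $G$. By a) and (P2), whenever $x\in S$ and $x\to w\in\hat G$, we also have $x\bi w\in\hat G$. By (S), every parent of such an $x$ in $\hat G$ is again a parent of $w$. Working backwards along directed walks to $w$, we find that $\hat G$ contains $x\to w$ and $x\bi w$ for all $x\in S$.

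In particular it contains $u\bi w$ and $w\bi v$. The latter gives $w\ins v$, so $w\to v\in\hat G$ by (P3). Rule (S), applied to $w\to v$ and $w\bi v$, now turns $u\bi w$ into $u\bi v$.

\emph{Part d).} The identity $G^\circ=\hat G^-$ follows from a), and Lemma~\ref{lem:shortcut} gives the profile. Finally, $G^\circ$ and $\hat G$ are saturated and have the profile of $G^+$, so their envelope is $\hat G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lifts}]
It suffices to compare $G$ with $\hat G$, since the result can then be applied to $G^\circ$. Let $C\in\cC$ be the support of $Z$, let $x,y\notin Z$ be distinct, and put $L=(G^+)^{(m)}$. Since $\hat G$ is saturated and contains $G^+$, Lemma~\ref{lem:saturation} reduces the claim to the following: if $\hat G^{(m)}$ has a $Z$-open walk between $x$ and $y$, then so does $L$.

The graph $\hat G^{(m)}$ inherits (S) from $\hat G$, and $(\hat G^{(m)})^-=(G^\circ)^{(m)}$. By Lemma~\ref{lem:shortcut} there is a $Z$-open walk $\pi$ between $x$ and $y$ in $(G^\circ)^{(m)}$. Put $T=\anc^L(Z\cup\{x,y\})$. Lifting a directed walk shows that
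\begin{equation}\label{eq:anc}
z\in\anc^G(v)\setminus\{v\},\ s\le t\quad\Longrightarrow\quad z_s\in\anc^L(v_t).
\end{equation}
By \eqref{eq:anc}, Proposition~\ref{prop:structure}c) and (F2), all nodes of $\pi$ lie in $T$.

Write an edge of $\pi$ as $u_s\circright v_t$ with $s\le t$, and put $C'=C\cap\anc^G(\{u,v\})$. If the edge is bidirected, let $\rho$ be a shortest witness for $\beta_{C'}(u,v)$ in $G^+$. If it is directed, let $\rho$ be a shortest witness for $\mu_{C'\setminus\{u\}}(u,v)$ in $G^+$. These exist by Proposition~\ref{prop:structure}d).

By (F2), all nodes of $\rho$ lie in $\anc^G(\{u,v\})$. By minimality, $v$ is not a collider on $\rho$, and in the directed case $u$ does not occur in its interior. Consequently, the non-colliders of $\rho$ are outside $C$, and its colliders are in $\anc^G(\{u,v\})\setminus\{v\}$.

Place the last node of $\rho$ at time $t$ and all others at time $s$. This gives a walk from $u_s$ to $v_t$ in $L$ with a head at each end where the original edge has one. Its non-colliders are outside $Z$, and its colliders lie in $\anc^L(\{u_s,v_t\})\subseteq T$ by \eqref{eq:anc}.

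Replace every edge of $\pi$ in this way. The colliders of $\pi$ remain colliders, and its other interior nodes lie in $T\setminus Z$. The new walk therefore has all its colliders in $T$ and no non-collider in $Z$. Lemma~\ref{lem:reroute} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:insep}]
Place the last node of a witness for $\mu_C(a,b)$ at time $1$ and all others at time $0$. Lemma~\ref{lem:saturation} then gives
\begin{equation}\label{eq:lift}
\mu_C(a,b)\quad\Longrightarrow\quad a\indep_W b\mid C,D\ \text{ fails for every }D\subseteq V\setminus\{b\}.
\end{equation}
So if $a\ins b$, there is no separating pair $(C,D)$ of the stated kind.

Conversely, suppose there is no such pair. By Propositions~\ref{prop:structure} and~\ref{prop:lifts}, we may replace $G$ by $G^\circ$ for this implication and assume it is acyclic. Let $C\in\cC$ omit $a$, and put $D=(C\cap\anc(b))\setminus\{b\}$ and $Z=C_0\cup D_1$. By Lemma~\ref{lem:saturation} there is a $Z$-open walk from $a_0$ to $b_1$ in $G^{(2)}$. Stop it at its first visit to $b_1$.

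No directed edge leads from time $1$ to time $0$. Hence, by (F2), every node of the walk at time $1$ is an ancestor of $D_1\cup\{b_1\}$, and thus of $b_1$. It follows that an interior node $z_t$ lies in $Z$ exactly when $z\in C$. By acyclicity, the last edge has a head at $b_1$. Dropping the time indices gives a witness for $\mu_C(a,b)$. Thus $a\ins b$.

For the last assertion, let $G$ be arbitrary and $C=\anc(\{a,b\})\setminus\{a\}$. Clearly $a\ins b$ implies $\mu_C(a,b)$. Conversely, a shortest witness for $\mu_C(a,b)$ has no interior occurrence of $a$. By (F2), all its interior nodes lie in $C$, so they are colliders and ancestors of $\{a,b\}$. Lemma~\ref{lem:reroute} now applies to every conditioning set and gives $a\ins b$.
\end{proof}

\subsection{Proofs on E-Separation}\label{app:rules}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
Replacing $G$ by $G^\circ$ changes neither the profile nor the relations $\varepsilon_C$ for $C\in\cC$, by Propositions~\ref{prop:structure} and~\ref{prop:lifts}. So we assume that $G$ is acyclic, and hence $G=G^+$. We use three observations, valid for any $C\in\cC$ and $a\notin C$.

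\begin{enumerate}[label=(E\arabic*)]
\item \emph{$\mu_C(a,y)$ implies $\varepsilon_C(a,y)$.} This is a case of \eqref{eq:lift}.

\item \emph{If $\varepsilon_C(a,y)$ holds, there is a $C$-open walk from $a$ to $y$. If $y$ has no strict descendant in $C$, there is one that is into $y$.}

Put $Z=C_0\cup(C_1\setminus\{y_1\})$. Take a $Z$-open walk from $a_0$ to $y_1$, stopped at its first visit to $y_1$. An interior node $z_t$ lies in $Z$ exactly when $z\in C$, so dropping the time indices gives a $C$-open walk. Suppose the last edge has a tail at $y_1$. Following the arrows from $y_1$ along the walk, we stay at time $1$ and cannot reach $a_0$. By (F2) we reach a collider, which gives a strict descendant of $y$ in $C$.

\item \emph{Let $C^y$ be $C$ without the strict descendants of $y$. If $\varepsilon_{C^y}(a,y)$ holds, then $\mu_C(a,y)$ holds, or $\beta_C(z,y)$ holds for some strict descendant $z\in C$ of $y$.}

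By (E2) there is a $C^y$-open walk from $a$ into $y$. If its interior avoids $C\setminus C^y$, it is $C$-open. Otherwise let $z$ be the last interior occurrence of a node of $C\setminus C^y$. The subwalk from $z$ to $y$ is $C$-open. If it had a tail at $z$, then by (F2) the node $z$ would be an ancestor of $y$ or of a node of $C^y$. Neither is possible for a strict descendant of $y$. So the subwalk witnesses $\beta_C(z,y)$.
\end{enumerate}

\emph{Rule (R1).} Split a witness for $\beta_C(u,v)$ at its colliders. Each piece is into both endpoints, has no collider, and has no interior node in $C$. It is therefore $C'$-open for all $C'\subseteq C$, so its endpoints are $C$-linked. Conversely, of two $C$-linked nodes $z,z'$, one is not a strict ancestor of the other. Lemma~\ref{lem:heads} gives $\beta_C(z,z')$, and these witnesses can be joined at nodes of $C$.

\emph{Rule (R2).} By (F1), if $y\in\Delta$, $z\in C$ and $\beta_C(z,y)$, then $z\in\Delta$. Also by (F1), $\mu_C(a,y)$ is equivalent to $\mu_C(a,b)$ for every $y\in\Delta$.

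Suppose $\mu_C(a,b)$ holds and $y\in\Delta$. Every collider $z$ on a witness for $\mu_C(a,y)$ satisfies $\beta_C(z,y)$ and so lies in $\Delta$. The witness is thus $C'$-open whenever $\Delta\subseteq C'\subseteq C$, and (E1) gives $\varepsilon_{C'}(a,y)$.

Conversely, choose $y\in\Delta$ with no strict descendant in $\Delta$. Then $\Delta\subseteq C^y\subseteq C$, so $\varepsilon_{C^y}(a,y)$ holds by assumption. The second alternative of (E3) would put a strict descendant of $y$ into $\Delta$. Hence $\mu_C(a,y)$ holds, and so does $\mu_C(a,b)$.

\emph{Rule (R3).} If a witness for $\mu_C(a,b)$ has a collider $c$, splitting there gives $\mu_C(a,c)$ and $\beta_C(c,b)$. If it has none, it is $C'$-open for all $C'\subseteq C$, and (E1) applies.

Conversely, witnesses for $\mu_C(a,c)$ and $\beta_C(c,b)$ can be joined at $c\in C$. Suppose instead that $\varepsilon_{C'}(a,b)$ holds for all $C'\subseteq C$. By (E3), either we are done or $\beta_C(z,b)$ holds for some $z\in C$. In the latter case, walking from $b$ to $z$ and back witnesses $\beta_C(b,b)$. By (E2) there is also a $C$-open walk from $a$ to $b$. If it is into $b$, we are done. Otherwise it has a tail at $b\notin C$, and appending the witness for $\beta_C(b,b)$ gives $\mu_C(a,b)$.
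\end{proof}

\subsection{Proofs on Markov Equivalence and Greatest Elements}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The implications iii) $\Rightarrow$ ii) $\Rightarrow$ i) and iv) $\Rightarrow$ v) hold by definition. The recursion following Proposition~\ref{prop:rules} gives i) $\Rightarrow$ iv). If v) holds, then $G^\circ=H^\circ$. By Proposition~\ref{prop:structure}d), $G^+$ and $H^+$ then have the same profile, which gives vi). Finally, Proposition~\ref{prop:lifts} gives vi) $\Rightarrow$ iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greatest}]
\emph{Part a).} The graphs $G^\circ$ and $\hat G$ have envelope $\hat G$, so they belong to $[G]_\cC$. Every $H\in[G]_\cC$ satisfies $H\subseteq\hat H=\hat G$. If $G\subseteq H\subseteq\hat G$, then $G^+\subseteq H^+\subseteq\hat G^+=\hat G$. Profiles grow with the edge set, so $H^+$ has the profile of $G^+$, and $H\in[G]_\cC$.

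\emph{Part b).} The bidirected edges are given by Proposition~\ref{prop:structure}a). The same statement and (S) show that
\begin{equation}\label{eq:absorb}
x\to v\in\hat G\ \text{ and }\ x\bi v\in\hat G\quad\Longrightarrow\quad v\text{ absorbs }x.
\end{equation}
Put $X=\anc^{G^\circ}(u)\setminus\anc^{G^\circ}(v)$.

Suppose $u\to v\in\hat G$. Then $u\ins v$. If $x\in X$ and $x\to v\in\hat G$, this edge is missing from $G^\circ=\hat G^-$, so $x\bi v\in\hat G$. By (S), every parent of $x$ in $\hat G$ is then a parent of $v$. Each node of $X$ has a directed path to $u$ in $G^\circ$, and this path lies in $X$. Backward induction along it shows that $\hat G$ contains $x\to v$ and $x\bi v$ for every $x\in X$. Now apply \eqref{eq:absorb}.

Conversely, suppose $u\ins v$ and $v$ absorbs every node of $X$. Put
\[
Y=\{x\in\anc^{G^\circ}(u):x\ins v\},
\]
and let $K$ be $G^\circ$ together with all edges $x\to v$ for $x\in Y$. If such an edge is not already in $G^\circ$, then $x\bi v\in G^\circ$. Hence $K^-=G^\circ$.

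We check (S) in $K$. Only the edges $x\to v$ with $x\in Y$ and $x\mut v$ need attention, and the case $x=v$ is trivial. For $x\ne v$, the node $v$ absorbs $x$. This is the hypothesis if $x\in X$. Otherwise $x\in\anc^{G^\circ}(v)$, so (P3) gives $x\to v\in\hat G$, and \eqref{eq:absorb} applies. The edges of $K$ with a head at $x$ all belong to $G^\circ$. If $y\bi x$ is one of them, absorption gives $y\bi v\in K$. If $y\to x$ is one of them, then $y\in\anc^{G^\circ}(u)$, and absorption gives $y\ins v$. Thus $y\in Y$ and $y\to v\in K$.

By Lemma~\ref{lem:shortcut}, $K$ has the profile of $G^\circ$, so $K\subseteq\hat G$. Since $u\in Y$, we obtain $u\to v\in\hat G$.

\emph{Part c).} Ancestor sets and the saturation can be computed in time $O(d^3)$. For fixed $a$ and $C$, a search over states consisting of a node and the mark by which it was entered finds all $b$ with $\mu_C(a,b)$ in time $O(d^2)$. Thus $d|\cC|$ searches determine $\ins$. For $\cC=\cP(V)$, $d^2$ searches suffice by Proposition~\ref{prop:insep}. The absorption relation, the ancestor sets of $G^\circ$ and the edges in b) take a further $O(d^3)$ steps. Equivalence is decided by comparing the relations $\ins$.
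\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:conj}--\ref{cor:mu}]
Let $\cC=\cP(V)$. Agreement on all E-separations, including those between sets, implies i) and is implied by ii) in Theorem~\ref{thm:char}. Together with Theorem~\ref{thm:greatest}a), this gives Corollary~\ref{cor:conj}.

For any $\cC$, all members of $[G]_\cC$ have core $G^\circ$. By Proposition~\ref{prop:structure}c), its ancestral relations hold in each of them. Since $G^\circ$ is a member and $\hat G$ is the greatest member, Corollary~\ref{cor:anc} follows.

If the only cyclic edges of $G$ are loops, saturation only adds loops $v\bi v$ for which $v\to v\in G$. Consider such a loop on a witness for $\mu_C(a,b)$. If $v\notin C$, replace it by $v\leftarrow v\to v$. If $v\in C$, the loop starts at an interior position, which is a collider, so we can delete the loop. Thus $G$ and $G^+$ have the same $\mu$-separations. Theorems~\ref{thm:char} and~\ref{thm:greatest}c) give Corollary~\ref{cor:mu}.
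\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Correctness follows from Proposition~\ref{prop:rules} and Theorem~\ref{thm:greatest}. Every $C\in\cC$ has at most $|\cC|$ subsets, and (R1) is a reachability problem, so the running time is polynomial.

For the lower bound, let $K$ have all bidirected edges, including loops, and no directed edges. For each $S\in\cC\setminus\{\emptyset,V\}$ choose $b\notin S$, and form $K_S$ by replacing $s\bi b$ with $s\to b$ for all $s\in S$. In $K^{(2)}$ every node at time $0$ is adjacent to every node at time $1$. In $K_S^{(2)}$ the only exceptions are the pairs $b_0,s_1$ with $s\in S$.

Consider such a pair and sets $C\not\ni b$ and $D\not\ni s$. If some $r$ lies in $S\setminus C$, then $b_0\leftarrow r_0\bi s_1$ is $\sigma$-open given $C_0\cup D_1$. If some $r$ lies in $C\setminus S$, then $b_0\bi r_0\bi s_1$ is. Hence $K$ and $K_S$ agree on every query $A\indep_W B\mid C,D$ with $C\ne S$.

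However, $b\indep_E s\mid S$ holds in $K_S$. Indeed, the second node of any walk from $b_0$ to $s_1$ is either a conditioned tail of a non-cyclic edge, or an unconditioned collider without children. So $K_S\notin[K]_\cC$. When run on $K$, a correct algorithm must therefore make a query with $C=S$ for each of these sets $S$, of which there are at least $|\cC|-2$.
\end{proof}

\section{Additional Examples}\label{app:examples}

\xhdr{Closure under subsets cannot be dropped.}
Let $V=\{a,b,c,e\}$ and admit only the conditioning set $C=\{b,c,e\}$. Let $G$ be $a\to b\leftarrow c\bi e$, and let $H$ be $b\leftarrow a\to c$ with $e$ isolated. In both graphs, $a\indep_E v\mid C$ holds exactly for $v=e$. Statements whose first node lies in $C$ hold trivially, so $G$ and $H$ satisfy condition i) of Theorem~\ref{thm:char}. But the lift of any common supergraph contains the $\sigma$-open walk $a_0\to c_1\bi e_1$. Their class therefore has no greatest element.

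\xhdr{Saturation is needed in the comparison with $\mu$-separation.}
Let $G$ have the edges $a\to u$, $u\to v$ and $v\to u$, and let $H$ also have $a\to v$. In both graphs, $x\ins y$ holds exactly when $y\in\{u,v\}$, so they are E-equivalent. Yet $v$ is $\mu$-separated from $a$ given $\{u,v\}$ in $G$ and not in $H$. Thus Corollary~\ref{cor:mu} does not extend to graphs with longer cycles.

\end{document}
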